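# On Cyclic Routes and the Convergence of Markovian Traffic Assignment in Planar Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markovian traffic assignment replaces route generation by a recursive system of equations for the expected costs, which is commonly solved by repeated updates at the nodes. It has been argued that these updates converge quickly whenever the assignment is realistic, meaning that few users follow cyclic routes. We ask whether this is true for the best schedule of updates, and find that the answer depends on planarity. Suppose that the assignment exists, the iteration starts above the solution, and a user from any node completes at most $\Lambda$ cycles on average. For planar networks and any integrable error distribution, we prove that two suitable sweeps, applied alternately, have convergence factor at most $\exp(-c/(1+\Lambda))$ for an absolute constant $c>0$. Each sweep updates a node once per entering link. The bound is independent of the number $n$ of nodes, and its dependence on large $\Lambda$ is optimal up to the constant. Moreover, $O(n(1+\Lambda)\log(n(1+\Lambda)/\varepsilon))$ updates reduce the error by a factor $\varepsilon$. These are existence results, since the schedules depend on the choice probabilities at the solution. In contrast, there are sparse nonplanar networks in which 99% of the users follow simple routes, yet every schedule started from the shortest path costs needs $\Omega(n^{3/2}/\log n)$ updates to reach a fixed accuracy.

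**Keywords:** Markovian traffic assignment, stochastic network loading, cyclic routes, planar networks, convergence analysis

## 1 Introduction

Stochastic network loading distributes travel demand over a network at given link costs. It is the inner step of most algorithms for stochastic traffic equilibrium. In Markovian models, users build their routes one link at a time, so no route set has to be generated (Bell, 1995; Akamatsu, 1996; Baillon and Cominetti, 2008; Fosgerau et al., 2013). This has two costs: some users are assigned to cyclic routes, and the expected costs must be obtained from a recursive system.

Arıkan and Ahipaşaoğlu (2017) proposed that these two difficulties are linked. They observed that one pass through the nodes, in the right order, solves the system in an acyclic network. For cyclic networks, they argued that the fixed-point iteration is efficient when cyclic routes are unlikely. Their Proposition 4 states a convergence factor equal to the largest probability $P_c$ of returning to a node.

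This suggests a stability question. *If users rarely travel in cycles, is there a schedule of updates that does nearly as well as the single pass does in an acyclic network?*

The difficulty is that one schedule must serve all users. To illustrate, join many copies of Akamatsu's four-node network into a ring, and let the two-way cross street in each copy be taken with a small probability $\eta$. A user makes a cycle in a given copy with probability $\eta^2$. However, in any order of the nodes, one direction of the cross street goes against the order, and it is used with probability at least $\eta/2$. A long trip can therefore violate the order many times without containing a cycle. In Section 6, this example shows that the bound in terms of $P_c$ cannot hold as stated, and that reordering the nodes does not repair it.

In planar networks, a small change does repair the principle. We allow each sweep to update a node once for every link entering it, and we alternate between two such *link sweeps*. Table 1 summarizes the outcome.

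Table 1: Convergence factor per sweep when at most 1% of the users from any node follow cyclic routes.

| Network | Updates | Convergence factor |
|---|---|---|
| Planar | Simultaneous | can be $\ge 1-21/n$ |
| Planar | Node sweeps, in the best orders | can be $\ge 1-130/\sqrt n$ |
| Planar | Two suitable link sweeps | always below an absolute constant $<1$ |
| Nonplanar | Link sweeps, in the best orders | can be $\ge 1-120\log_2 n/\sqrt n$ |

Convergence of Markovian loading has been studied under other assumptions. Mai and Frejinger (2022) analyze undiscounted recursive route choice models. Yao and Zhang (2026) prove global convergence and a local linear rate for modified policy iteration in a perturbed utility model. For general Markov chains, Chatterjee et al. (2025) obtain a subexponential number of updates by guessing values. None of these rates is expressed through the share of cyclic routes.

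The order of updates has also been studied. Greenberg and Vanderbei (1990) interpret Gauss–Seidel iterations probabilistically and propose ordering heuristics. Label-setting methods (Vladimirsky, 2008) require an optimal policy without cycles, and topological value iteration (Dai et al., 2011) orders only the strongly connected components. Hackbusch (1997) and Hackbusch and Probst (1997) treat the cycles of planar convection graphs by feedback vertex sets and blocks. Alternating between orders is the idea behind the algorithm of Yen (1970) and the fast sweeping method (Boué and Dupuis, 1999; Zhao, 2005). To our knowledge, no earlier result obtains a rate independent of network size from the rarity of cyclic trajectories.

Our contributions are the following. The upper bounds assume that the assignment exists and that the iteration starts above the solution.

(a) In a planar network, two alternating link sweeps converge at a rate that depends only on the expected number of cycles per trip (Theorem 1).

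(b) When this number is bounded, a nearly linear number of updates suffices in a planar network (Theorem 2).

(c) Planarity cannot be dropped, link sweeps cannot be replaced by node sweeps, and the expected number of cycles cannot be replaced by $P_c$. The dependence of the rate on this number is optimal up to a constant (Propositions 3 and 4).

The schedules in (a) and (b) are built from the choice probabilities at the solution, so they show what node updates can achieve without providing a solver that starts from scratch. The lower bounds in (c) also concern node updates only. They do not apply to other methods for the linear systems of the logit model, such as that of Cohen et al. (2018).

The proof uses three classical ideas: the loop decomposition of a walk (see Lawler, 2018), weighting planar walks by their total turning (Kac and Ward, 1952), and the geometric mean argument behind the log-convexity of the Perron root (Kingman, 1961). We combine them to give each link a heading that users change only slowly. The two sweeps cut the circle of headings at opposite points.

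Section 2 introduces the model. Section 3 relates cycles to turning, and Section 4 constructs the two orders. Section 5 gives the algorithm and the main theorems. Section 6 presents the lower bounds, and Section 7 concludes.

## 2 Stochastic Network Loading

### 2.1 Markovian Choice Model

We fix a destination $d$ and link costs $t_{ij}$, which may be the costs at a congested equilibrium. Let $N$ be the set of the $n$ other nodes. No link leaves $d$, and there are no self-loops or parallel links. Both $(i,j)$ and $(j,i)$ may be present. We call the network *planar* if the subgraph induced by $N$ is planar, so links into $d$ are unrestricted.

The expected costs satisfy $w_d=0$ and

$$w_i=\varphi_i(w):=\mathbb E\Big[\min_{j\in N^+(i)}\{t_{ij}+w_j-\tilde\epsilon_{ij}\}\Big],\qquad i\in N,\tag{1}$$

where $N^+(i)$ is the out-neighborhood of $i$ and the errors $\tilde\epsilon_{ij}$ are integrable. Let $p_{ij}$ be the probability that $j$ is the minimizer, with ties broken by a fixed rule, and let $Q=(p_{ij})_{i,j\in N}$. Throughout, we assume that *the assignment exists*: (1) has a finite solution $w$, and users from every node reach $d$ with probability one.

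For a walk $\pi$, let $K(\pi)$ be the largest number of closed subwalks of positive length that occupy disjoint sets of steps. A route is simple exactly when $K=0$. For the route of a user starting at $i$, we define

$$\chi=\max_{i\in N}\Pr\nolimits_i(K\ge1),\qquad \Lambda_i=\mathbb E_i[K],\qquad \Lambda=\max_{i\in N}\Lambda_i .$$

Thus $\chi$ is the largest share of cyclic routes. Both maxima are over all nodes, whether or not they generate demand.

We can compute $K$ greedily, by stopping at the first repeated node and restarting from there. The strong Markov property then gives

$$\Pr\nolimits_i(K\ge k)\le\chi^k,\qquad\text{and hence}\qquad P_c\le\chi\le\Lambda\le\frac{\chi}{1-\chi}.\tag{2}$$

Any $n$ consecutive steps within $N$ contain a closed subwalk. Therefore,

$$\text{a walk }\pi\text{ makes at most }n(K(\pi)+1)\text{ visits to }N.\tag{3}$$

### 2.2 Update Schedules

An *update* of node $i$ replaces the entry $\hat w_i$ of the current vector by $\varphi_i(\hat w)$. A *schedule* is a list of nodes to be updated in turn. We start from a finite vector $w^0\ge w$ with $w^0_d=0$. One such vector consists of the shortest path costs for the lengths $t_{ij}-\mathbb E[\tilde\epsilon_{ij}]$ (Arıkan and Ahipaşaoğlu, 2017, Lemma 1).

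Let $E$ consist of the links with both ends in $N$, together with one dummy link entering each node of $N$ that has no entering link. A *node sweep* lists each node once. A *link sweep* lists the heads of the links in $E$, in some order. In a planar network, $|E|\le 7n$. If $w^{(m)}$ is the vector after $m$ sweeps, the *convergence factor* is

$$r=\limsup_{m\to\infty}\|w^{(m)}-w\|_\infty^{1/m}.$$

Alongside a schedule, we run the linear updates $x_i\leftarrow\sum_{j\in N}p_{ij}x_j$, starting from $x=\mathbf 1$. The next lemma is a form of the probabilistic interpretation of Gauss–Seidel iterations.

**Lemma 1.** *After any schedule, $x_i$ is the probability that the route from $i$, with $d$ omitted, is not a subsequence of the reversed schedule. In particular, no update increases $x$. Moreover,*

$$0\le\hat w_i-w_i\le\|w^0-w\|_\infty\,x_i,\qquad i\in N.$$

**Proof.** The first claim holds for the empty schedule. Appending $i$ does not affect routes that start elsewhere. A route that starts at $i$ fits the new reversed list exactly when its remainder fits the old one. This gives the linear update.

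For the last claim, monotonicity of $\varphi_i$ keeps $\hat w\ge w$. Evaluating the minimum in $\varphi_i(\hat w)$ at the link chosen under $w$ gives $\varphi_i(\hat w)-w_i\le\sum_jp_{ij}(\hat w_j-w_j)$. The claim follows by induction. ∎

## 3 Cycles and Turning

In this section, $M$ is a substochastic matrix supported on the links within $N$. We write $M(\pi)$ for the product of its entries along a walk $\pi$. Let $\chi(M)$ be the largest probability, over starting nodes, that the chain with matrix $M$ repeats a node before it terminates. The tail bound in (2) holds for this chain with $\chi(M)$ in place of $\chi$.

Follow a walk $\pi$ and delete each simple cycle as soon as it is closed. What remains is a simple path, the *loop erasure* of $\pi$. Let $\nu(\pi)$ be the number of deletions. It can be much larger than $K(\pi)$ because cycles can be nested. We first show that its exponential moments are still controlled by $\chi(M)$.

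**Lemma 2.** *If $\zeta\ge1$ and $(1+\zeta^2)\chi(M)<1$, then $\sum_\pi M(\pi)\zeta^{\nu(\pi)}<\infty$, where the sum is over all finite walks in $N$.*

**Proof.** Put $y=1+\zeta^2$. By (2) and (3),

$$\sum_\pi M(\pi)y^{K(\pi)}\le n\sum_{i\in N}\mathbb E_i\big[(K+1)y^K\big]<\infty.\tag{4}$$

For $i\in S\subseteq N$, an *excursion* at $i$ in $S$ is a walk in $S$ that starts at $i$ and ends at its first return to $i$. Summing over these excursions, define

$$X(i,S)=\sum M(\pi)\zeta^{\nu(\pi)},\qquad Y(i,S)=\sum M(\pi)y^{K(\pi)}.$$

Since $K$ is superadditive under concatenation, (4) implies $\sum_kY(i,S)^k<\infty$. Thus $Y(i,S)<1$.

We prove $X(i,S)\le Y(i,S)/2$ by induction on $|S|$. Both sides vanish if $|S|=1$. By the loop decomposition, each excursion arises in exactly one way from a simple cycle $C=(i,j_1,\dots,j_s,i)$ in $S$. At each $j_l$ we insert a possibly empty sequence of excursions at $j_l$ in $S_l=S\setminus\{i,j_1,\dots,j_{l-1}\}$.

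The value of $\nu$ for the whole excursion is one plus the sum of its values on the inserted excursions. The value of $K$ is at least the corresponding sum, and equals one if nothing is inserted. With $\Pi_C=\prod_l(1-Y(j_l,S_l))^{-1}$, we obtain

$$Y(i,S)\ge\sum_CM(C)\,(\Pi_C-1+y)\ge2\zeta\sum_CM(C)\sqrt{\Pi_C}.$$

The induction hypothesis and the inequality $1-Y/2\ge\sqrt{1-Y}$ give

$$X(i,S)=\zeta\sum_CM(C)\prod_l\frac1{1-X(j_l,S_l)}\le\zeta\sum_CM(C)\sqrt{\Pi_C}.$$

This completes the induction, and shows that $X<1/2$.

An arbitrary walk is obtained in the same way by inserting excursions into its loop erasure. The sum in the lemma is therefore at most $2^n$ times the total weight of the finitely many simple paths. ∎

From here through Section 5, the network is planar. Draw the links of $E$ as smooth simple arcs that meet only at their ends, with distinct directions at each node. Dummy links are drawn as short pendant arcs. Angles are measured in full revolutions.

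For a link $f$, let $\alpha_f\in[0,1)$ be the direction in which it leaves its tail. Let $\beta_f\in[0,1)$ be the direction in which it leaves its head when traversed backwards. If $c_f$ is its total signed curvature, then $\rho_f=c_f+\alpha_f-\beta_f-\frac12$ is an integer.

A *turn* is a pair $(e,f)$ of links in $E$ such that $f$ leaves the head of $e$. We write $e\to f$ and define the integer

$$\omega(e,f)=\rho_f+\mathbf 1[\alpha_f<\beta_e].\tag{5}$$

The exterior angle at this turn is $\alpha_f-\beta_e-\frac12+\mathbf 1[\alpha_f<\beta_e]$. The theorem of turning tangents (Hopf, 1935) states that the curvature and the exterior angles of a simple closed, piecewise smooth plane curve without cusps sum to $\pm1$. Hence

$$\text{the sum of }\omega\text{ around any simple directed cycle is }\pm1.\tag{6}$$

This includes cycles with two links. Apart from the bound on $|E|$, it is our only use of planarity.

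**Lemma 3.** *If $a>0$ and $(1+\exp(4a))\chi(M)<1$, there are functions $g_+,g_-:E\to(0,\infty)$ such that*

$$\sum_{f:\,e\to f}M_f\exp(\pm a\,\omega(e,f))\,g_\pm(f)\le g_\pm(e),\qquad e\in E.\tag{7}$$

**Proof.** For a sequence $e_0\to e_1\to\dots\to e_T$, let $\Omega$ be the sum of $\omega$ over its turns. Define $g_\pm(e)$ as the sum of $M_{e_1}\cdots M_{e_T}\exp(\pm a\Omega)$ over all such sequences with $e_0=e$ and $T\ge0$. Then $g_\pm(e)$ equals one plus the left side of (7). It remains to prove that it is finite.

Consider deleting a simple cycle $f_1,\dots,f_s$ that is preceded by a link $e'$ and followed by a link $f'$. This reduces $\Omega$ by the sum in (6) plus

$$\big(\mathbf 1[\alpha_{f_1}<\beta_{e'}]-\mathbf 1[\alpha_{f'}<\beta_{e'}]\big)-\big(\mathbf 1[\alpha_{f_1}<\beta_{f_s}]-\mathbf 1[\alpha_{f'}<\beta_{f_s}]\big).$$

Both differences lie in $\{0,1\}$ if $\alpha_{f_1}\le\alpha_{f'}$, and both lie in $\{0,-1\}$ otherwise. So a deletion changes $\Omega$ by at most 2.

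For $T\ge1$, let $\pi$ be the walk from the head of $e_0$ to the tail of $e_T$. After $\nu(\pi)$ deletions, at most $n+1$ links remain. Thus $|\Omega|\le C+2\nu(\pi)$, where $C$ depends only on the drawing. The weights of the possible last links sum to at most one, so

$$g_\pm(e)\le1+\exp(aC)\sum_\pi M(\pi)\exp(2a\nu(\pi)).$$

This is finite by Lemma 2 with $\zeta=\exp(2a)$. ∎

## 4 Existence of the Two Orders

A set of turns is *acyclic* if it contains no cycle when regarded as a directed graph on $E$. The following object describes two link orders together with a bound on their convergence.

**Definition 1.** Let $z>1$. A *$z$-certificate* for $M$ consists of acyclic sets of turns $F_0,F_1$ and functions $U_0,U_1:E\to(0,\infty)$ such that

$$\sum_{f:\,e\to f}M_f\,Z_b(e,f)\le U_b(e),\qquad e\in E,\ b\in\{0,1\},\tag{8}$$

where

$$Z_b(e,f)=\begin{cases}U_b(f),&(e,f)\in F_b,\\ \min\{zU_{1-b}(f),\ z^2U_b(f)\},&\text{otherwise.}\end{cases}$$

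In a sweep of parity $b$, the turns in $F_b$ use values computed earlier in the same sweep. The other turns use values that are one or two sweeps old, and pay a factor $z$ for each sweep of delay.

**Proposition 1.** *If the network is planar, $a>0$ and $(1+\exp(4a))\chi(M)<1$, then $M$ has a $z$-certificate with $z=\cosh(a/6)$.*

**Proof.** *Headings.* Write the functions of Lemma 3 as $g_\pm=u\exp(\pm a\psi)$, with $u>0$ and $\psi$ real. We regard $\psi$ modulo one as a heading. For $b\in\{0,1\}$, write

$$\psi(e)=\tfrac b2+J_b(e)+s_b(e),\qquad J_b(e)\in\mathbb Z,\quad s_b(e)\in[-\tfrac12,\tfrac12).$$

Note that $|s_0(e)|+|s_1(e)|=\frac12$. Define

$$U_b(e)=u(e)\cosh(a\,s_b(e)),\qquad D_b(e,f)=\omega(e,f)+J_b(f)-J_b(e)\in\mathbb Z.$$

Multiplying the two inequalities (7) by $\frac12\exp(\mp a(\frac b2+J_b(e)))$ and adding them gives

$$\sum_{f:\,e\to f}M_f\,u(f)\cosh\big(a(D_b(e,f)+s_b(f))\big)\le U_b(e).\tag{9}$$

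Fix $b$, and call a link $f$ *central* if $|s_b(f)|\le\frac13$. We bound the terms of (9) using $\cosh(\xi+\xi')\ge\cosh\xi\cosh\xi'$ for $\xi,\xi'\ge0$.

(i) If $f$ is not central, then $|D_b+s_b(f)|\ge|s_b(f)|\ge|s_{1-b}(f)|+\frac16$. The term is at least $zM_fU_{1-b}(f)$.

(ii) If $f$ is central and $D_b(e,f)\ne0$, then $|D_b+s_b(f)|\ge|s_b(f)|+\frac13$. Since $\cosh(a/3)=2z^2-1$, the term is at least $(2z^2-1)M_fU_b(f)$.

(iii) If $f$ is central and $D_b(e,f)=0$, the term equals $M_fU_b(f)$.

*Choice of the turns.* By (6), turns of type (iii) cannot form a simple cycle of the network. They might, however, form a figure eight. We exclude this by discarding some of them, and we pay for the discarded turns with the surplus in (ii).

Fix a node $j$. Give each central link $f$ leaving $j$ the mass $\mu(f)=M_fU_b(f)$ and the position $\alpha_f-\rho_f-J_b(f)$. These positions are distinct. For a link $e$ entering $j$, (5) shows that the position of $f$ equals

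$$\alpha_f+\mathbf 1[\alpha_f<\beta_e]-J_b(e)-D_b(e,f).$$

The first two terms sum to a number in $(\beta_e,\beta_e+1)$. Hence $D_b(e,f)=0$ exactly when the position of $f$ lies in the interval $(\beta_e-J_b(e),\ \beta_e-J_b(e)+1)$. Let $\sigma(e)$ be the total mass outside this interval, which is the mass of the links of type (ii).

Let $h(f)$ be the smaller of the mass at or to the left of $f$ and the mass at or to the right of $f$. It does not depend on $e$. Define

$$F_b=\{(e,f):\ e\to f,\ f\text{ is central},\ h(f)>\sigma(e)\}.$$

If $f$ lies outside the interval of $e$, then so does every link on one side of $f$, and thus $h(f)\le\sigma(e)$. Therefore $D_b=0$ on $F_b$.

*Inequality (8).* The central links with $h(f)\le\sigma(e)$ form a left tail and a right tail, each of mass at most $\sigma(e)$. Let $\mu_j$ be the total mass at $j$. Using $Z_b\le z^2U_b$ on these tails, we see that the central links contribute at most

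$$\mu_j+2(z^2-1)\sigma(e)=(\mu_j-\sigma(e))+(2z^2-1)\sigma(e)$$

to the left side of (8). By (ii) and (iii), they contribute at least this much to the left side of (9). The other links are covered by (i). This proves (8).

*Acyclicity.* Suppose that $F_b$ contains a cycle, and take a shortest one. Assume that it uses two turns $(e,f)$ and $(e',f')$ at the same node, with $\sigma(e)\le\sigma(e')$. Then $h(f')>\sigma(e)$, so $(e,f')\in F_b$. The part of the cycle from $f'$ to $e$, closed by this turn, is a shorter cycle, which is impossible.

The shortest cycle is therefore a simple cycle of the network. Around it, the terms $J_b$ cancel, so $D_b$ sums to $\pm1$ by (6). This contradicts $D_b=0$ on $F_b$. ∎

Proposition 1 applies to $Q$ only when $\chi<1/2$. For the general case, we remove users at the nodes where cycles are generated, and then undo the removal by Hölder's inequality.

**Proposition 2.** *If the network is planar, $Q$ has a $z$-certificate with $\ln z\ge\dfrac1{3000(1+\Lambda)}$.*

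**Proof.** Put $\Lambda_d=0$ and $\ell_j=\Lambda_j-\sum_kp_{jk}\Lambda_k$. Deleting the first node of a route cannot increase $K$, so $\ell_j\ge0$. Let

$$M_{jk}=\frac{p_{jk}}{1+10\ell_j}.$$

This chain removes a user at $j$, before the link choice, with probability $10\ell_j/(1+10\ell_j)$.

Let $i_0,i_1,\dots$ be the complete route under $Q$, and let $T$ be the time of removal or arrival, whichever comes first. Superadditivity of $K$, the strong Markov property and telescoping give

$$\mathbb E\,K(i_0,\dots,i_T)\le\Lambda_{i_0}-\mathbb E\,\Lambda_{i_T}=\mathbb E\sum_{t<T}\ell_{i_t}.$$

At each visit to $j$, the product of $\ell_j$ and the probability of continuing is one tenth of the probability of removal. So the last expression is one tenth of the total probability of removal, and $\chi(M)\le1/10$.

Since $1+\exp(2.16)<10$, Proposition 1 with $a=0.54$ gives a $z_0$-certificate for $M$, where $\ln z_0=\ln\cosh(0.09)>0.004$. For a link $e$ with head $j$, it satisfies

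$$\sum_{f=(j,k)\in E}p_{jk}Z_b(e,f)\le(1+10\ell_j)\,U_b(e).\tag{10}$$

On the other hand, $W_j=1+\Lambda_j\le1+\Lambda$ satisfies

$$\sum_{k\in N}p_{jk}W_k\le W_j-\ell_j\le\frac{W_j}{1+\ell_j/(1+\Lambda)}.\tag{11}$$

Let $\gamma=1/(11+10\Lambda)$, so that $\gamma/(1-\gamma)=1/(10(1+\Lambda))$. Bernoulli's inequality gives $(1+10\ell_j)^\gamma\le(1+\ell_j/(1+\Lambda))^{1-\gamma}$. Applying Hölder's inequality to (10) and (11), we get

$$\sum_{f=(j,k)\in E}p_{jk}\,Z_b(e,f)^\gamma\,W_k^{1-\gamma}\le U_b(e)^\gamma\,W_j^{1-\gamma}.$$

This is (8) for $Q$, with the same sets $F_b$, the functions $U_b(e)^\gamma W_{\mathrm{head}(e)}^{1-\gamma}$, and $z=z_0^\gamma$. Finally, $\gamma\ln z_0>0.004/(11(1+\Lambda))>1/(3000(1+\Lambda))$. ∎

## 5 Solution Algorithm

Take a $z$-certificate for $Q$. Since $F_b$ is acyclic, we can order $E$ so that $f$ precedes $e$ whenever $(e,f)\in F_b$. Call the resulting link sweep $S_b$. Multiply $U_0$ and $U_1$ by a common constant so that both are at least one, and put

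$$B_m(e)=z^{-m}\,U_{m\bmod2}(e),\qquad m\ge-1.$$

We will show that $B_m(e)$ bounds $x$ at the head of $e$ after sweep $m$. The values of $U_b$ can be very large, so many sweeps may pass before this bound is useful. However, the head of $e$ need not be updated while the bound exceeds one, or after it has become very small. Algorithm 1 skips those updates.

**Algorithm 1** Alternating link sweeps

```
Input: w⁰, a z-certificate for Q, and a threshold δ in (0,1)
1: ŵ = w⁰
2: for m = 1, 2, ... do
3:     for each link e = (i,j), in the order of S_(m mod 2), do
4:         if δ/z² < B_m(e) < 1 then ŵ_j = φ_j(ŵ)
5:     end for
6:     if B_m(e) ≤ δ for all e then stop
7: end for
Output: ŵ
```

We call the place of link $e$ in sweep $m$ the *slot* $(e,m)$. Let $L_j$ be the expected number of visits to $N$ by a user starting at $j$. Then $L_j=1+\sum_{k\in N}p_{jk}L_k$, and $L_j\le n(1+\Lambda)$ by (3).

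**Lemma 4.** *Let $0\le\delta<1$. Suppose that the updates are carried out at least in all slots with $\delta z^{-2}<B_m(e)<1$. Then, from slot $(e,m)$ onward, the head $j$ of $e$ satisfies*

$$x_j\le\delta(L_j-1)+\max\{B_m(e),\delta\}.$$

**Proof.** We use induction over the slots, adding empty sweeps $m=-1,0$ at the start. Since $x$ never increases, it suffices to verify the bound just after each slot.

If $B_m(e)\ge1$, the bound is trivial. This covers the empty sweeps. If $B_m(e)\le\delta z^{-2}$, then $B_{m-2}(e)\le\delta$, and the bound follows from slot $(e,m-2)$.

Otherwise $j$ is updated. Let $b=m\bmod2$ and $f=(j,k)\in E$. The slots $(f,m-1)$ and $(f,m-2)$ have passed, and so has $(f,m)$ if $(e,f)\in F_b$. Hence $x_k\le\delta L_k+z^{-m}Z_b(e,f)$. By (8), the update gives $x_j\le\delta(L_j-1)+B_m(e)$. ∎

We can now state the main results.

**Theorem 1.** *Suppose that the network is planar and the assignment exists. There are two link sweeps, depending on the choice probabilities, whose alternation from any $w^0\ge w$ has convergence factor*

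$$r\le\exp\Big(-\frac1{3000(1+\Lambda)}\Big)\le\exp\Big(-\frac{1-\chi}{3000}\Big).$$

*If $\chi<1/2$, they also satisfy $r\le2\big(\chi/(1-\chi)\big)^{1/24}$.*

**Proof.** Among the finitely many pairs of link sweeps, choose one that minimizes $\limsup_m\|x^{(m)}\|_\infty^{1/m}$, where $x^{(m)}$ is the vector $x$ after $m$ sweeps. By Lemma 1, this minimum bounds $r$. By Lemma 4 with $\delta=0$ and no updates skipped, it is at most $1/z$ whenever $Q$ has a $z$-certificate.

The first claim now follows from Proposition 2 and (2). For the second, apply Proposition 1 to $Q$, use $1/\cosh(a/6)\le2\exp(-a/6)$, and let $a$ increase to $\frac14\ln((1-\chi)/\chi)$. ∎

The exponent in the first bound is proportional to the share of simple routes. The second bound tends to zero with the share of cyclic routes, uniformly over all planar networks. In this sense the acyclic case is stable.

**Theorem 2.** *Suppose that the network is planar and the assignment exists, and let $0<\varepsilon<1$. There is a schedule, depending on the choice probabilities, with at most*

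$$7n\Big(4+3000(1+\Lambda)\ln\frac{n(1+\Lambda)}\varepsilon\Big)$$

*updates, after which $\|\hat w-w\|_\infty\le\varepsilon\|w^0-w\|_\infty$ for every $w^0\ge w$.*

**Proof.** Run Algorithm 1 with the certificate of Proposition 2 and $\delta=\varepsilon/(n(1+\Lambda))$. At termination, Lemma 4 gives $x_j\le\delta L_j\le\varepsilon$ for all $j$, and Lemma 1 gives the error bound.

For a fixed link and parity, the numbers $B_m(e)$ form a geometric sequence with ratio $z^{-2}$. At most $2+\ln(1/\delta)/(2\ln z)$ of them lie in $(\delta z^{-2},1)$. There are two parities and at most $7n$ links. ∎

The same schedule also loads the network once the probabilities are known. Read it backwards, and at each entry $i$ forward all demand waiting at $i$ according to $p_{ij}$. By Lemma 1, all but a fraction $\varepsilon$ of the demand from every origin reaches $d$.

## 6 Networks with Slow Convergence

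Our examples are Recursive Logit models with dispersion parameter one. Given choice probabilities $p_{ij}\in(0,1)$, set $t_{ij}=-\ln p_{ij}>0$. Then

$$\varphi_i(\hat w)=-\ln\sum_jp_{ij}\exp(-\hat w_j).$$

So $w=0$ solves (1) and reproduces the given probabilities. The expected instantaneous disutility at every node is zero, so these models belong to the restricted parameter space of Arıkan and Ahipaşaoğlu (2017).

Throughout this section, we start from the shortest path costs. In the variables $v_i=1-\exp(-\hat w_i)$, an update is exactly the linear update of Lemma 1. Every link into $d$ will have the same probability $q$, so initially $v_i\ge1-q$. After any schedule, therefore,

$$\hat w_i-w_i\ge v_i\ge(1-q)x_i.\tag{12}$$

### 6.1 A Ring of Four-Node Networks

Let $q,\eta\in(0,1)$ and $k=\lceil6/q\rceil$. Arrange $k$ hubs in a ring, with a pair of nodes between each hub and the next. From a hub, a user goes to $d$ with probability $q$, and to each node of the next pair with probability $(1-q)/2$. From a node of a pair, the user crosses to the other node with probability $\eta$, and otherwise goes to the next hub. The network is planar, and $n=3k\le21/q$.

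**Proposition 3.** *For sufficiently small $q$, the ring has the following properties.*

*(i) If $\eta^2=q/200$, then $P_c\le\chi<0.01$. The simultaneous iteration $\hat w\leftarrow\varphi(\hat w)$ has $r\ge1-21/n$, and every sequence of node sweeps has $r\ge1-130/\sqrt n$.*

*(ii) If $\eta=1/20$, then $P_c<0.01$ and $\Lambda\to\infty$ as $q\to0$. Every sequence of link sweeps has $r\ge1-C/\Lambda$, where $C$ is an absolute constant.*

**Proof.** A cyclic route either crosses twice during one stay in a pair, or continues past at least $k$ hubs. The second event has probability $(1-q)^k\le\exp(-6)<0.0025$. The expected number of stays in pairs is at most $1/q$, with equality for a user starting in a pair. Hence

$$\chi\le\eta^2/q+0.0025,\qquad P_c\le\eta^2+0.0025,\qquad\Lambda\ge\eta^2/q.$$

For $\eta\le1/2$, the expected number of visits to $N$ is at most $3/q$, so $\Lambda\le3/q$. For the simultaneous iteration, $Q^m\mathbf 1\ge(1-q)^m\mathbf 1$ gives $r\ge1-q\ge1-21/n$.

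Now match a route greedily to the reversed schedule, revealing the choice at a node only when that visit is matched. Suppose that, after any hub is matched, the next hub is matched in the same sweep with conditional probability at most $1-\lambda$. Conditionally on the earlier matching, a sweep then matches at most $1/\lambda$ hubs on average. So the route ends in that sweep with probability at most $q/\lambda$. By Lemma 1 and (12), $r\ge1-q/\lambda$.

In a node sweep, a user cannot get through a pair by entering at the node that is read later and then crossing. We may therefore take $\lambda=\eta/2$. In case (i), this gives $q/\lambda=\sqrt{800q}\le130/\sqrt n$.

A link sweep has four entries for each pair, while a user who crosses four times makes five visits. We may therefore take $\lambda=\eta^4$. In case (ii), this gives $q/\lambda\le3\cdot20^4/\Lambda$. ∎

Part (i) shows that Theorem 1 needs the repeated updates of a link sweep. Part (ii) shows that the order $1/\Lambda$ is best possible for large $\Lambda$, and that a small $P_c$ gives no guarantee even for link sweeps.

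### 6.2 A Nonplanar Network

We use the wrapped butterfly network. Its $n=k2^k$ nodes are the pairs $(l,s)$, with level $l\in\mathbb Z_k$ and $s\in\{0,1\}^k$. Let $q=10/\sqrt n$. From $(l,s)$, a user goes to $d$ with probability $q$. Otherwise the user moves to level $l+1$, and bit $l$ of $s$ is replaced by a uniformly random bit. Each node of $N$ has two entering links and three leaving links. The initial error is $\ln(1/q)<\ln n$.

**Proposition 4.** *For sufficiently large $k$, this network has $\chi\le0.01$. Every schedule with at most $n^{3/2}/(200\log_2n)$ updates leaves $\|\hat w-w\|_\infty\ge1/4$. Every sequence of link sweeps has $r\ge1-120\log_2n/\sqrt n$.*

**Proof.** A node can be repeated only after a multiple of $k$ steps. After $k$ steps within $N$, the position is uniform on its level and independent of the past. A union bound gives

$$\chi\le\sum_{t\ge0}\sum_{j\ge1}(1-q)^{t+jk}\,2^{-k}\le\frac1{q^2k2^k}=0.01.$$

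Consider a schedule of length $T\ge1$, and let $R=\lceil6T/n\rceil$. Some level has at most $T/k$ entries in the schedule. Start a user on that level, and condition on the user remaining in $N$ for $kR$ steps. The positions at times $k,2k,\dots,Rk$ are then independent and uniform on the level. They form a subsequence of the reversed schedule with probability at most

$$\binom{\lfloor T/k\rfloor}R2^{-kR}\le\Big(\frac{3T}{nR}\Big)^R\le\frac12.$$

By Lemma 1 and (12),

$$\|\hat w-w\|_\infty\ge\tfrac12(1-q)^{1+kR}.$$

If $T\le n^{3/2}/(200\log_2n)$, then $q(1+kR)\le0.3+q(k+1)\le\frac12$ for large $k$. The error is then at least $1/4$. For $m$ link sweeps, we have $T=2nm$ and $R=12m$. Thus $r\ge(1-q)^{12k}\ge1-120\log_2n/\sqrt n$. ∎

By Theorem 2, a planar network with the same bounds on $\chi$ and on the initial error reaches this accuracy in $O(n\log n)$ updates.

## 7 Conclusion

Arıkan and Ahipaşaoğlu (2017) suggested that a realistic Markovian assignment is also one for which the fixed-point iteration converges quickly. We have shown that this fails in general networks, whatever schedule of node updates is used. In planar networks it holds, provided that realism is measured along whole routes and that two suitable link sweeps are alternated. The reason is geometric. Every simple cycle in the plane turns through one revolution, so the rarity of cycles limits how quickly users can change their heading.

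The constants in our bounds are large, and we have not tested the schedules computationally. Three questions remain open. The first is whether comparable schedules can be found adaptively, without knowing the choice probabilities. The second is whether a single link order suffices. The third is how the rate deteriorates when a planar road network acquires a few overpasses.
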